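# k-Flats++: Almost Logarithmic Hardness for Clustering by Lines, and a Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projective clustering asks for $k$ flats of dimension $j$ that minimize a sum of losses to $n$ points in $\mathbb R^d$. For point centers, $O(k)$ rounds of k-means++ give a constant-factor approximation. We prove nearly matching bounds on the number of flats that a polynomial-time analogue needs.

(i) Unless NP has randomized quasi-polynomial time algorithms, no polynomial-time algorithm attains any finite approximation factor with $k(\log k)^{1-\varepsilon}$ lines, for any fixed $\varepsilon>0$, even in the plane. Under the same assumption, covering $n$ points by the fewest lines cannot be approximated within $(\log n)^{1-\varepsilon}$.

(ii) For fixed $j$ and a fixed log-log Lipschitz loss, $O(k\log k)$ flats give a constant-factor approximation in any dimension, with exactly $m$ outliers. A randomized algorithm finds them in $O(ndk\log n)+\mathrm{poly}(d,k,m,\log n)$ arithmetic operations.

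The lower bound comes from a randomized embedding of vertex cover in an arbitrary uniform hypergraph into line cover.

**Keywords:** Projective clustering, Line cover, Hardness of approximation, Outliers

---

## 1. Introduction

We recall clustering by flats, the seeding methods that are known for it, and the covering problem behind its difficulty. Logarithms are to base 2 unless written $\ln$, and $[n]=\{1,\dots,n\}$.

### 1.1. Clustering by flats

A *$j$-flat* is a $j$-dimensional affine subspace. In projective clustering the $k$ centers are $j$-flats, and every input point pays a function of its distance to the closest one. The function may be the distance, its square, or an M-estimator such as $\min\{x^2,c\}$. One may also discard the $m$ farthest points as outliers.

It is NP-hard to decide whether $k$ lines cover a planar point set [1]. Hence no finite approximation factor is possible in polynomial time with exactly $k$ lines, unless P = NP. One therefore looks for an *$(\alpha,\beta)$-approximation*: $\beta k$ flats whose cost is at most $\alpha$ times that of the best $k$ flats.

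### 1.2. Seeding

For point centers, k-means++ [2] gives $\alpha=O(\log k)$ with $\beta=1$, and $\alpha=O(1)$ with $\beta=O(1)$ [3]. Statman, Rozenberg and Feldman [4] extended it to M-estimators and outliers, and asked for a generalization to $k$ lines and $k$ subspaces. Lines through the origin behave like points, and were treated in [5].

For general flats, [6] obtains $\alpha=2^{O(j)}$ with $\log n\cdot(jk\log\log n)^{O(j)}$ flats; see also [7]. For lines and the maximum distance, [8] obtains a constant factor with $O(dk\log k)$ lines. These numbers grow with $n$ or $d$. To our knowledge, no result excluded an algorithm with $O(k)$ lines.

### 1.3. Covering by lines

The zero-cost case is *line cover*: cover $n$ planar points by as few lines as possible. The greedy algorithm has ratio $O(\log n)$, and $\varepsilon$-nets give ratio $O(\log k)$ when the optimum is $k$ [9]. The best published lower bound that we know is APX-hardness [10,11]. Logarithmic hardness was proved in [10] for abstract set systems in which two sets share at most one element, but such systems need not be realizable by points and lines.

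A related geometric question is whether $\varepsilon$-nets for lines need $\omega(1/\varepsilon)$ points. Alon [12] proved that they do. The extra factor was raised to $\log^{1/3-o(1)}(1/\varepsilon)$ in [13] and to $\log^{1/2-o(1)}(1/\varepsilon)$ in [14].

## 2. Our contribution

How many flats must a polynomial-time generalization of k-means++ use? For every fixed $j\ge1$, the answer is $k\log k$ up to a factor $O((\log\log k)^3)$, assuming the randomized Exponential Time Hypothesis (ETH).

(i) **Lower bound.** No polynomial-time algorithm has a finite $\alpha$ with

- constant $\beta$, unless NP ⊆ BPP;
- $\beta=(\log k)^{1-\varepsilon}$, unless NP has randomized quasi-polynomial time algorithms;
- $\beta=c\log k/(\log\log k)^3$ for a certain constant $c>0$, unless the randomized ETH fails.

The same bounds hold for line cover, with $n$ in place of $k$. See Theorem 10.

(ii) **Upper bound.** For fixed $j$ and a fixed log-log Lipschitz loss, an adaptive sampling algorithm has $\alpha=O(1)$ and $\beta=O(\log k)$, independently of $n$ and $d$. It uses no extra outliers. Its running time is near-linear in $n$, plus a polynomial in $d,k,m$ and $\log n$. See Theorem 15.

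(iii) **Nets for lines.** Unconditionally, $\varepsilon$-nets for lines in the plane may need $\Omega\big(\frac1\varepsilon\cdot\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\big)$ points, even if the net may use arbitrary points of the plane. This is within a $\log\log(1/\varepsilon)$ factor of the upper bound of [15]. See Corollary 5.

### 2.1. Novel reduction from hypergraphs to lines

Give each vertex of a hypergraph its own direction, and draw about $K$ random grid lines in that direction. Keep a grid point if the drawn lines through it contain a hyperedge. A vertex cover of size $\tau$ then gives a cover by about $\tau K$ lines. We prove that arbitrary lines cannot do substantially better.

Sparse random subsets of grids were used in [13,14], together with hypergraph containers. The difficulty here is that lines of the intended directions may leave only an exponentially small fraction of the points uncovered, and other lines could then target exactly those points.

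We avoid counting these points. Instead we show that, whatever cover is chosen, a small subsample of the drawn lines is close in Hamming distance to an independent sample. The points generated by an independent sample are so evenly spread that no line can target them.

## 3. Entropy Calculus

We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, both in nats, and $\mathrm{TV}$ for total variation distance. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and its product version.

**Lemma 1** (Marton [16])**.** *Let $\nu$ be a distribution on a finite set $\Omega$, and let $\mu$ be a distribution on $\Omega^t$. There is a coupling of $\mu$ and $\nu^{\otimes t}$ in which the expected number of differing coordinates is at most $\sqrt{t\cdot\mathrm{KL}(\mu\|\nu^{\otimes t})/2}$.*

The next lemma concerns a random sample that is colored after it has been seen. Its proof conditions on a few coordinates in order to remove correlations, as in [17,18].

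**Lemma 2.** *Let $\Lambda$ be a set of size $M$, let $t\ge1$ and $h\ge8$ be integers, and let $L=th^2$. Let $w_i=(x_i,c_i)\in\Lambda\times\{0,1\}$, $i\in[L]$, be exchangeable random variables. Suppose that $(x_1,\dots,x_L)$ takes each value with probability at most $10M^{-L}$.*

*Then, on an extension of the probability space, there are a random distribution $\nu$ on $\Lambda\times\{0,1\}$ and variables $w'_1,\dots,w'_t$ that, given $\nu$, are independent with law $\nu$, such that:*

*(i) $E\,\nu(\Lambda\times\{1\})=E\,c_1$;*

*(ii) the marginal $\bar\nu$ of $\nu$ on $\Lambda$ satisfies $E\,\mathrm{TV}(\bar\nu,\mathrm{uniform})\le1/\sqrt h$;*

*(iii) $E\,|\{i\in[t]:w'_i\notin\{w_1,\dots,w_L\}\}|\le t/\sqrt h$.*

**Proof.** Write $w_{\le i}=(w_1,\dots,w_i)$. For $0\le i\le th$, subadditivity and exchangeability give
$$L\ln M-\ln10\le H(x_1,\dots,x_L)\le i\ln(2M)+(L-i)H(x_{i+1}\mid w_{\le i}).$$
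Therefore
$$\ln M-H(x_{i+1}\mid w_{\le i})\le\frac{i\ln2+\ln10}{L-i}\le\frac2h.\tag{1}$$

Let $H_i=H(w_{i+1}\mid w_{\le i})$. This sequence is non-increasing by exchangeability. We have $H_0\le\ln(2M)$, and $H_{th}\ge\ln M-2/h$ by (1). Thus $H_0-H_{th}\le1$, so some $i\in\{0,t,\dots,(h-1)t\}$ satisfies $H_i-H_{i+t}\le1/h$.

Fix this $i$, and let $\nu$ be the law of $w_{i+1}$ given $w_{\le i}$. Claim (i) is immediate. The left side of (1) equals $E\,\mathrm{KL}(\bar\nu\|\mathrm{uniform})$, so (ii) follows from the inequalities of Pinsker and Jensen.

Let $\mu$ be the law of $(w_{i+1},\dots,w_{i+t})$ given $w_{\le i}$. All its marginals equal $\nu$. Hence
$$E\,\mathrm{KL}(\mu\|\nu^{\otimes t})=\sum_{l=0}^{t-1}(H_i-H_{i+l})\le t/h.$$
Define $w'$ by applying Lemma 1 for each value of $w_{\le i}$. Jensen's inequality gives (iii). □

## 4. From Hypergraphs to Lines

**Definition 3.** *For a finite set $P\subset\mathbb R^2$, let $\mathrm{cov}(P)$ be the smallest number of lines whose union contains $P$. For a hypergraph $\mathcal H$, let $\tau(\mathcal H)$ be the smallest size of a* vertex cover, *that is, a set of vertices that meets every edge.*

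Let $\mathcal H$ be an $s$-uniform hypergraph on $[N]$, where $2\le s\le N$. Put
$$W=20N,\qquad A=W^{27s},\qquad B=W^2A,\qquad L=A/W^2,\qquad K=L/N.$$
The *grid* is $[A]\times[B]$. Let $\Lambda$ be the set of lines
$$\ell_{v,y}=\{(a,b)\in\mathbb R^2:va+b=y\},\qquad v\in[N],\ y\in[B+NA].$$
We call $v$ the *class* of $\ell_{v,y}$. The number $M=|\Lambda|=N(B+NA)$ satisfies $W^2A\le M\le W^3A/10$.

A grid point $u$ lies on exactly one line $\ell_v(u)$ of each class $v$. A line of $\Lambda$ contains at most $A$ grid points, and an arbitrary line contains at most $B$.

**Algorithm 1:** EMBED$(\mathcal H)$; see Theorem 4.

1. Draw $x_1,\dots,x_L$ independently and uniformly from $\Lambda$, and let $X=\{x_1,\dots,x_L\}$.
2. Let $P$ be the set of grid points $u$ for which $\{v:\ell_v(u)\in X\}$ contains an edge of $\mathcal H$.
3. **Return** $(P,K)$.

**Theorem 4** (Embedding)**.** *Algorithm 1 runs in time $N^{O(s)}$. Its output satisfies $2^s\le K\le N^{O(s)}$ and $P\subseteq[K^2]^2$. With probability at least $4/5$,*
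$$|\mathrm{cov}(P)-\tau(\mathcal H)K|\le K/2.$$

**Proof.** The bounds on time and size follow from the choice of parameters. Write $\tau=\tau(\mathcal H)$.

Fix a minimum vertex cover. The drawn lines whose class belongs to it cover $P$. The number of such draws has mean $\tau K$ and variance at most $L$. By Chebyshev's inequality, it exceeds $(\tau+\frac12)K$ with probability at most $4L/K^2\le1/10$.

Suppose, for a contradiction, that the event $\mathrm{cov}(P)<(\tau-\frac12)K$ has probability more than $1/10$. We condition on this event for the rest of the proof.

Choose a minimum line cover $Z$ of $P$ as a function of the set $X$, and note that $|Z|\le L$. Let $c_i=1$ if $x_i\in Z$, and $c_i=0$ otherwise. The variables $w_i=(x_i,c_i)$ satisfy the assumptions of Lemma 2 with $h=W^{10}$ and $t=A/W^{22}$. Let $\nu$ and $w'$ be as in that lemma, and put $\delta=1/W$.

Call a line $\ell\in\Lambda$ *available* if $\nu(\ell,0)\ge\delta/M$. Call a grid point $u$ *exposed* if there is an edge $e$ such that $\ell_v(u)$ is available for every $v\in e$. For each exposed $u$ fix one such edge, depending only on $\nu$, and call the corresponding $s$ lines the *own lines* of $u$.

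Let $\theta$ be the fraction of grid points that are exposed. We prove that $E\theta\ge6\delta$, and then that $E\theta<2\delta$.

**Lower bound on $E\theta$.** The sum $\sum_ic_i$ is at most $|Z|$ plus the number of pairs of equal draws. After the conditioning, the expected number of these pairs is at most $5L^2/M\le\delta L$. Since $1/(2N)=10\delta$,
$$E\,c_1\le\frac{\tau-1/2}{N}+\delta=\frac\tau N-9\delta.\tag{2}$$

Let $U$ be the set of unavailable lines. If $u$ is not exposed, the classes of the unavailable lines through $u$ form a vertex cover. Counting incidences gives $A|U|\ge(1-\theta)AB\tau$. Therefore
$$\frac{|U|}M\ge(1-\theta)\cdot\frac\tau N\cdot\frac B{B+NA}\ge\frac\tau N-\theta-\delta.$$
By the definition of $U$ we have $\nu(U\times\{0\})\le\delta$, so
$$\nu(\Lambda\times\{1\})\ge\bar\nu(U)-\delta\ge\frac\tau N-\theta-2\delta-\mathrm{TV}(\bar\nu,\mathrm{uniform}).$$
Taking expectations, Lemma 2(i)–(ii) gives $E\,c_1\ge\tau/N-E\theta-3\delta$. Together with (2), this proves
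$$E\theta\ge6\delta.\tag{3}$$

**A thinned sample.** Fix $\nu$. Independently for each $i\in[t]$, if $w'_i=(\ell,0)$ and $\ell$ is available, keep $\ell$ with probability $\delta/(M\nu(\ell,0))$. Each index thus yields any given available line with probability exactly $\delta/M$. Let $T$ be the set of kept lines, and let $q=t\delta/M$. Then
$$W^{-26}\le q\le W^{-25},\qquad Bq^s\ge W^{s+2}\ge\log B.\tag{4}$$

By a union bound over the indices, any $D$ distinct lines all belong to $T$ with probability at most $q^D$. On the other hand, $s$ distinct available lines are each kept exactly once with probability
$$t(t-1)\cdots(t-s+1)\Big(\frac\delta M\Big)^s\Big(1-\frac{s\delta}M\Big)^{t-s}\ge q^s\Big(1-\frac{s^2}t\Big)(1-sq)\ge\frac{q^s}2.$$
Let $R$ be the set of exposed points whose own lines all belong to $T$. Averaging also over $\nu$,
$$E|R|\ge E\theta\cdot ABq^s/2.\tag{5}$$

**The set $R$ is evenly spread.** We claim that, given $\nu$, with probability at least $1-2B^{-2}$ every line $\ell$ in the plane satisfies:

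(a) at most $6Bq^s$ points of $R\cap\ell$ do not have $\ell$ as an own line;

(b) at most $6Bq^{s-1}$ points of $R\cap\ell$ have $\ell$ as an own line.

Two points of $\ell$ have no common line except $\ell$. Hence $D$ exposed points on $\ell$, none of which has $\ell$ as an own line, have $sD$ distinct own lines. For $D=\lceil6Bq^s\rceil$, the probability that (a) fails for $\ell$ is thus at most
$$\binom BDq^{sD}\le\Big(\frac{eBq^s}D\Big)^D\le2^{-D}\le B^{-6},$$
where the last inequality is by (4).

For (b), the own lines other than $\ell$ are again distinct, and the same calculation applies with $s-1$ in place of $s$. Only lines with at least two grid points can violate (a) or (b), and there are at most $B^4$ of them. This proves the claim.

**Upper bound on $E\theta$.** Call $\ell\in T$ *spurious* if $(\ell,0)\notin\{w_1,\dots,w_L\}$. By Lemma 2(iii), the expected number of spurious lines is at most $t/W^5$.

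Suppose that $u\in R$ has no spurious own line. Then all its own lines belong to $X\setminus Z$. Thus $u\in P$, and the line of $Z$ that covers $u$ is not an own line of $u$.

So every point of $R$ is counted in (b) for a spurious line, or in (a) for a line of $Z$. The event that the claim fails contributes at most $AB\cdot2B^{-2}\le1$ to $E|R|$. Therefore
$$E|R|\le\frac t{W^5}\cdot6Bq^{s-1}+L\cdot6Bq^s+1.$$
Combining this with (5), and using $t/q=MW\le W^4A/10$ and $W\ge40$, we obtain
$$E\theta\le\frac{12t}{qAW^5}+\frac{12L}A+\frac2{ABq^s}\le\frac{1.2}W+\frac{14}{W^2}<2\delta.$$
This contradicts (3). □

**Corollary 5** (Nets for lines)**.** *There are arbitrarily small $\varepsilon>0$ and finite sets $X^*\subset\mathbb R^2$ with the following property. Every subset of the plane that meets all the lines containing at least $\varepsilon|X^*|$ points of $X^*$ has size $\Omega\big(\frac1\varepsilon\cdot\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\big)$.*

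**Proof.** Apply Theorem 4 to the complete $s$-uniform hypergraph on $2s$ vertices, for which $\tau=s+1$. Some outcome satisfies $L/2<\mathrm{cov}(P)\le|X|\le L$. Let $X^*=\{(v,y):\ell_{v,y}\in X\}$ and $\varepsilon=s/|X|$.

For every $(a,b)\in P$, the line $\{(v,y):y=av+b\}$ contains at least $s$ points of $X^*$. By point-line duality, a set that meets all these lines gives a line cover of $P$. Its size thus exceeds $L/2\ge s/(2\varepsilon)$. Finally, $\log(1/\varepsilon)=\Theta(s\log s)$. □

## 5. Hardness of Clustering by Flats

We use the log-log Lipschitz condition of [4]. It covers powers of the distance and the usual M-estimators.

**Definition 6.** *A* loss of exponent $r$ *is a non-decreasing function $g:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $g(\Delta x)\le\Delta^rg(x)$ for all $\Delta\ge1$ and $x\ge0$.*

*For a set $Y$ of flats, $\mathrm{cost}_m(P,Y)$ is the sum of $g(\mathrm{dist}(p,Y))$ over $p\in P$, omitting the $\min\{m,|P|\}$ largest terms. Let $\mathrm{opt}_m(P)$ be its minimum over sets of $k$ $j$-flats. An* $(\alpha,\beta)$-approximation *is a set $Y$ of at most $\beta k$ $j$-flats with $\mathrm{cost}_m(P,Y)\le\alpha\,\mathrm{opt}_m(P)$.*

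Theorem 4 produces instances of size $N^{O(s)}$. For an almost logarithmic gap, we need hard hypergraphs whose gap is close to $s$ and for which $\log N$ is much smaller than $s$. We start from a standard consequence of the PCP theorem and parallel repetition.

**Lemma 7** (Label cover [19,20])**.** *For every $\eta\in(0,1/2)$, a 3-CNF formula with $n_0\ge2$ clauses can be transformed in time $n_0^{O(\log(1/\eta))}$ into a regular bipartite graph of variables, an alphabet $\Sigma$ with $2\le|\Sigma|\le\eta^{-O(1)}$, and a constraint $\Pi_{xy}\subseteq\Sigma^2$ for each edge $xy$. If the formula is satisfiable, some labeling satisfies all the constraints. Otherwise, every labeling satisfies less than an $\eta$ fraction of them.*

The usual statement gives a biregular graph. Duplicating variables until both sides have equal size, and joining all copies of adjacent variables, makes it regular without changing its value.

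The following reduction follows the approach of [21], with the long code replaced by a small pairwise independent family.

**Lemma 8.** *Let $\gamma\ge16$ be a power of two. A 3-CNF formula with $n_0\ge2$ clauses can be transformed in time $N^{O(s)}$ into an $s$-uniform hypergraph $\mathcal H$ on $N$ vertices, where $\gamma\le s=O(\gamma\log\gamma)$, $s\le N=n_0^{O(\log\gamma)}$, and $\gamma$ divides $N$. If the formula is satisfiable then $\tau(\mathcal H)\le N/\gamma$. Otherwise $\tau(\mathcal H)>N/8$.*

**Proof.** Apply Lemma 7 with $\eta=1/(128\gamma^2)$, and let $s=2\lceil2\gamma\ln|\Sigma|\rceil$. Identify $\Sigma$ with a subset of the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|\ge\max\{|\Sigma|,s\}$. Fix $I\subset\mathbb F$ of size $|\mathbb F|/\gamma$, and define
$$S_{a,b}=\{\sigma\in\Sigma:a\sigma+b\in I\},\qquad a,b\in\mathbb F.$$
For uniform $(a,b)$, the events $\sigma\in S_{a,b}$ have probability $1/\gamma$ and are pairwise independent.

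The vertices are the triples $(x,a,b)$, where $x$ is a variable. Such a vertex *holds* the labels in $S_{a,b}$. For each constraint $\Pi_{xy}$, a set of $s/2$ vertices of $x$ and $s/2$ vertices of $y$ is an edge if, for every $(\sigma,\sigma')\in\Pi_{xy}$, one of its vertices of $x$ holds $\sigma$ or one of its vertices of $y$ holds $\sigma'$.

**Case (i): the formula is satisfiable.** Fix a labeling that satisfies all the constraints. The $N/\gamma$ vertices that hold the label of their variable meet every edge.

**Case (ii): the formula is not satisfiable.** Suppose that $C$ is a vertex cover with $|C|\le N/8$. Call a variable *light* if at least half of its vertices are outside $C$. At most a quarter of the variables are not light. By regularity, at least half of the constraints join two light variables.

Let $x$ be light, and let $U\subseteq\Sigma$ with $|U|>8\gamma$. By Chebyshev's inequality,
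$$\Pr_{a,b}\Big[|S_{a,b}\cap U|<\frac{|U|}{2\gamma}\Big]\le\frac{4\gamma}{|U|}<\frac12.$$
Hence some vertex of $x$ outside $C$ holds at least a $1/(2\gamma)$ fraction of $U$. Start with $U=\Sigma$, and repeatedly choose such a vertex and delete its labels from $U$. After at most $s/2$ steps, the remaining set $U_x$ has size at most $8\gamma$. Add further vertices of $x$ outside $C$ until exactly $s/2$ are chosen.

Consider a constraint between light variables $x$ and $y$. Their $s$ chosen vertices avoid $C$, so they do not form an edge. Therefore $\Pi_{xy}$ meets $U_x\times U_y$. Labeling each such variable $x$ uniformly from $U_x$ satisfies an expected fraction of at least $\frac12(8\gamma)^{-2}=\eta$ of all the constraints. This contradicts Lemma 7. □

**Corollary 9.** *Let $\gamma\ge16$ be a power of two. In randomized time $2^{O(\gamma\log^2\gamma\,\log n_0)}$, a 3-CNF formula with $n_0\ge2$ clauses can be mapped to an integer $k$ and a set $P\subseteq[k^2]^2$, where*
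$$\gamma\le\log k=O(\gamma\log^2\gamma\,\log n_0).\tag{6}$$
*With probability at least $4/5$, we have $\mathrm{cov}(P)\le k$ if the formula is satisfiable, and $\mathrm{cov}(P)>\gamma k/16$ otherwise.*

**Proof.** Apply Theorem 4 to the hypergraph of Lemma 8, and let $k=2NK/\gamma$. In the first case, $\mathrm{cov}(P)\le(N/\gamma+\frac12)K\le k$. In the second case, $\tau(\mathcal H)\ge N/8+1$, so $\mathrm{cov}(P)>NK/8=\gamma k/16$. □

We can now prove the main result. Flats in the output of an algorithm are given by rational equations.

**Theorem 10.** *There is a constant $c>0$ for which the following holds. Fix $j\ge1$ and a loss $g$, and let $m=0$. Suppose that a randomized polynomial-time algorithm, given $k$ and a set of integer points in $\mathbb R^{j+1}$, returns an $(\alpha,\beta(k))$-approximation with probability at least $2/3$. Here $\alpha$ is finite and may depend on the input.*

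*(i) If $\beta$ is constant, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(ii) If $\beta(k)=(\log k)^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$ and all large $k$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*

*(iii) If $\beta(k)=c\log k/(\log\log k)^3$ for all large $k$, then the randomized ETH fails.*

*The same conclusions hold if line cover on $n$ points has a randomized polynomial-time $\beta(n)$-approximation.*

**Proof.** We apply Corollary 9 with a power of two $\gamma$ such that $\beta(k)\le\gamma/64$ for all large $n_0$.

- For (i), take a large constant $\gamma$. The reduction runs in polynomial time.
- For (ii), take $\gamma=\Theta((\log n_0)^{2/\varepsilon})$. By (6), $\log k=O(\gamma^{1+\varepsilon/2}\log^2\gamma)$, so $\beta(k)=o(\gamma)$. The reduction runs in quasi-polynomial time.
- For (iii), take $\gamma=\Theta(\sqrt{n_0})$. By (6), $\log k/(\log\log k)^3=O(\gamma)$, so a small $c$ suffices. The reduction runs in time $2^{o(n_0)}$. Deciding satisfiability in this time refutes the randomized ETH, by the sparsification lemma [22].

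First let $j=1$. Run the algorithm on $(P,k)$, and accept if it returns at most $\gamma k/16$ lines that cover $P$. If $\mathrm{cov}(P)\le k$ then the optimal cost is zero, so an approximation with finite $\alpha$ covers $P$. A satisfiable formula is therefore accepted with probability at least $\frac45\cdot\frac23$, and an unsatisfiable one with probability at most $\frac15$. Repetition separates the two cases.

For $j\ge2$, replace $P$ by $P\times Q$, where $Q=\{(i,i^2,\dots,i^{j-1}):i\in[j|P|]\}$. We claim that the smallest number of $j$-flats covering $P\times Q$ is $\mathrm{cov}(P)$. The flats $\ell\times\mathbb R^{j-1}$ show that this many suffice.

Conversely, consider a cover by at most $|P|$ flats. A flat that does not contain the fiber $\{u\}\times\mathbb R^{j-1}$ contains at most $j-1$ points of $\{u\}\times Q$. Hence the fiber of every $u\in P$ lies in a flat of the cover. Such a flat has the form $\ell\times\mathbb R^{j-1}$ with $u\in\ell$. This proves the claim, and the argument for $j=1$ applies.

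For line cover, accept at once if $n=|P|\le k$. Otherwise $k<n\le k^4$, so $\beta(n)\le4\beta(k)\le\gamma/16$, and the same test works. □

## 6. k-Flats++ with m Outliers

In this section $0\le j<d$, $k\ge2$, and $g$ is a loss of exponent $r$. Hidden constants and exponents may depend on $j$ and $r$. Running times count arithmetic operations, square roots and evaluations of $g$.

The empty set is a flat of dimension $-1$, and we put $\mathrm{dist}(x,\emptyset)=1$. The first lemma and its corollary use the translation and rotation argument of [6].

**Lemma 11.** *Let $F$ be a $j$-flat, let $G\subset F$ be a flat of smaller dimension, and let $p\notin G$. There is a $j$-flat $F'\supseteq G\cup\{p\}$ such that, for every $x\in\mathbb R^d$,*
$$\mathrm{dist}(x,F')\le\mathrm{dist}(x,F)+\frac{\mathrm{dist}(p,F)}{\mathrm{dist}(p,G)}\,\mathrm{dist}(x,G).$$

**Proof.** If $G=\emptyset$, translate $F$ by the shortest vector from $F$ to $p$. Otherwise, put the origin in $G$ and project onto the orthogonal complement of $G$. This preserves distances to flats that contain $G$, so we may assume $G=\{0\}$.

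Choose a unit vector $f\in F$ such that the projection of $p$ onto $F$ is a multiple of $f$. Let $F_0=F\cap f^\perp$ and $F'=F_0+\mathrm{span}(p)$. The sine of the angle between $f$ and $p$ is $\mathrm{dist}(p,F)/\|p\|$. The projection of $x$ onto $F$ has the form $x_0+\lambda f$, with $x_0\in F_0$ and $|\lambda|\le\|x\|$. Its distance to $F'$ is at most $|\lambda|$ times this sine. □

For every non-empty set of at most $j+1$ points, fix a $j$-flat that contains it. Let $\mathcal C(Q)$ be the set of these flats for the subsets of $Q$.

**Corollary 12.** *For every finite non-empty set $Q$ and $j$-flat $F$, some $F'\in\mathcal C(Q)$ satisfies $\mathrm{dist}(p,F')\le2^{j+1}\mathrm{dist}(p,F)$ for all $p\in Q$.*

**Proof.** Start with $G=\emptyset$. Apply Lemma 11 to the point $p\in Q\setminus G$ that minimizes $\mathrm{dist}(p,F)/\mathrm{dist}(p,G)$. Replace $F$ by $F'$, and $G$ by the affine hull of $G\cup\{p\}$. This at most doubles the distance of each point of $Q$ to $F$. After at most $j+1$ such steps, either $Q\subseteq G$ or $G=F$. □

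We recall the $\varepsilon$-net theorem [15]. For ranges of VC-dimension $D$ and $\kappa\ge2$, a sample of $O(\kappa(D\log\kappa+\log(1/\eta)))$ independent draws meets every range of probability at least $1/\kappa$, except with probability $\eta$. A direct application to flats and balls would depend on $d$. The next lemma removes this dependence by enlarging the balls.

**Lemma 13.** *Let $\mu$ be a finitely supported distribution on $j$-flats, and let $\kappa\ge2$. Let $Q$ be a finite set of points with radii $\rho_p$ such that, for every $p\in Q$, the set $\mathcal B_p=\{F:\mathrm{dist}(p,F)\le\rho_p\}$ has $\mu(\mathcal B_p)\ge1/\kappa$. With probability at least $19/20$, a sample $Y$ of $O(\kappa\log\kappa)$ draws from $\mu$ satisfies $\mathrm{dist}(p,Y)\le2^{j+3}\rho_p$ for all $p\in Q$.*

**Proof.** We first prove the following by induction on $i\in\{0,\dots,j+1\}$. If all flats in the support of $\mu$ contain a flat $G$ of dimension $j-i$, then there is a non-empty family of at most $(4\kappa)^{2^i-1}$ $j$-flats, all containing $G$, that is within distance $2^i\rho_p$ of every $p\in Q$.

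For $i=0$, take $G$ itself. Let $i\ge1$. Points of $G$ lie on every flat that contains $G$, so we may ignore them. Scan the other points in increasing order of $\rho_p/\mathrm{dist}(p,G)$. If the unclaimed flats of $\mathcal B_p$ have mass at least $1/(2\kappa)$, make $p$ a *leader* and let it claim them. There are at most $2\kappa$ leaders.

After a point $x$ is scanned, mass at least $1/(2\kappa)$ of $\mathcal B_x$ has been claimed. So some leader $p$, scanned no later than $x$, has claimed mass at least $1/(4\kappa^2)$ of $\mathcal B_x$. Assign $x$ to $p$.

Apply Lemma 11, with $G$ and $p$, to every flat claimed by $p$. By the scanning order, if $x$ is assigned to $p$ then the images of the flats in $\mathcal B_x$ are within $2\rho_x$ of $x$. For each leader, apply the induction hypothesis to its points and the normalized distribution of its images, with radii $2\rho_x$ and parameter $4\kappa^2$. The total number of flats is at most $2\kappa(16\kappa^2)^{2^{i-1}-1}\le(4\kappa)^{2^i-1}$. This completes the induction.

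Taking $G=\emptyset$ gives $J=\kappa^{O(1)}$ flats such that every $p\in Q$ is within $2^{j+1}\rho_p$ of a point $p'$ on one of them. Fix one of these flats, and consider the ranges $\{F:\mathrm{dist}(x,F)\le\rho\}$, where $x$ lies on it and $\rho\ge0$. The function $\mathrm{dist}(x,F)^2$ is a quadratic polynomial in the $j$ coordinates of $x$. The ranges are therefore halfspaces in the space of its coefficients, and have VC-dimension at most $\binom{j+2}2+1$.

Apply the $\varepsilon$-net theorem to each of the $J$ families with $\eta=1/(20J)$. The range with center $p'$ and radius $(2^{j+1}+1)\rho_p$ contains $\mathcal B_p$, so $Y$ meets it. Hence $\mathrm{dist}(p,Y)\le(2^{j+2}+1)\rho_p$. □

We next give a polynomial-time algorithm, which uses the filtering idea of [23]. It will be run only on a small part of the input.

**Lemma 14.** *Given $n$ points $P\subset\mathbb R^d$, one can compute in time $d(n+k)^{O(1)}$ a set $Y$ of $O(k\log k)$ $j$-flats such that $\mathrm{cost}_m(P,Y)=O(\mathrm{opt}_m(P))$ with probability at least $9/10$.*

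**Proof.** Assume $m<n$, since otherwise the cost is zero. With $F$ ranging over $\mathcal C(P)$, put $x_p=\sum_Fx_{pF}$ and $c_p=\sum_Fx_{pF}\,g(\mathrm{dist}(p,F))$. Solve the linear program
$$\min\sum_pc_p\quad\text{subject to}\quad0\le x_{pF}\le y_F,\quad x_p\le1,\quad\sum_px_p\ge n-m,\quad\sum_Fy_F=k.$$
Its matrix has entries $0,\pm1$, so polynomially many operations suffice [24]. By Corollary 12, its value $V$ is at most $2^{(j+1)r}\mathrm{opt}_m(P)$. Let $\mu=y/k$.

Call $p$ *heavy* if $x_p\ge1/2$. For such $p$, let $\rho_p$ be the least radius within which the values $x_{pF}$ sum to at least $1/4$. Then $g(\rho_p)\le4c_p$. Lemma 13 with $\kappa=4k$ gives a sample $Y_0$ that, with probability at least $19/20$, serves all the heavy points at total cost $O(V)$.

Let $z$ be $n-m$ minus the number of heavy points. If $z\le0$, return $Y_0$. Otherwise we must serve $z$ of the other points, whose values $x_p$ sum to at least $z$.

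A *batch* consists of $4k$ independent draws from $\mu$. For the analysis, each drawn $F$ independently serves each non-heavy $p$ with probability $x_{pF}/y_F$. Then $p$ is served with probability at least $1-e^{-4x_p}\ge1.7x_p$. The number $X$ of served points and their total cost $\Gamma$ thus satisfy $EX\ge1.7z$ and $E\Gamma\le4V$.

Call the batch *good* if $X\ge z$ and $\Gamma\le8VX/z$. The outcomes with $X<z$ contribute at most $z$ to $EX$. Those with $\Gamma>8VX/z$ contribute at most $z/2$. Since $X\le n$, a batch is good with probability at least $0.2z/n\ge1/(5n)$. In a good batch, the $z$ cheapest served points cost at most $8V$.

Draw $15n$ batches, and return the cheapest union of $Y_0$ with one batch. Some batch is good with probability at least $1-e^{-3}>19/20$. □

The final algorithm uses iterative reweighting, as in [9,25], to direct its samples toward points that were rarely served. Given a distribution $\pi$ on the points, a flat $F$ *$\lambda$-covers* $p$ if $g(\mathrm{dist}(p,F))\le\lambda\pi(p)$. Below, $c_j$ is a sufficiently large integer that depends only on $j$.

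**Algorithm 2:** k-FLATS++$(P,k,m)$; see Theorem 15.

1. Set $Q:=P$, $R:=\emptyset$, $w(p):=1$ for all $p$, $T:=18\lceil\log n\rceil$ and $\sigma:=c_jk^2T$.
2. **For** $i:=1$ to $T$:
   - (a) While some $p\in Q$ has $20m\,w(p)>w(Q)$, move the heaviest point from $Q$ to $R$. If $Q$ becomes empty, set $Y:=\emptyset$ and go to Step 4.
   - (b) Draw a sample $S$ of $\sigma$ independent points from the distribution $\pi_i=w/w(Q)$ on $Q$.
   - (c) For each value $\lambda=g(\mathrm{dist}(p,F))/\pi_i(p)$ with $p\in S$ and $F\in\mathcal C(S)$, run $2k$ steps of greedy maximum coverage to $\lambda$-cover $S$ by flats of $\mathcal C(S)$. Let $\lambda_i$ be the least value for which at least $0.7\sigma$ draws are covered, and let $Y_i$ be its list of $2k$ flats.
   - (d) Halve $w(p)$ for every $p\in Q$ that is $\lambda_i$-covered by $Y_i$.
3. Let $Y$ be $O(k\log k)$ uniform draws from the concatenation of $Y_1,\dots,Y_T$, as in Lemma 13 with $\kappa=12k$.
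4. **Return** $Y$ together with the output of Lemma 14 on $R$, with the same $k$ and $m$.

**Theorem 15.** *Fix $j$ and a loss $g$. For $n$ points in $\mathbb R^d$, $2\le k\le n$ and $m\ge0$, Algorithm 2 returns $O(k\log k)$ $j$-flats. With probability at least $4/5$, their cost with $m$ outliers is $O(\mathrm{opt}_m(P))$. The running time is $O(ndk\log n)+d(k+m+\log n)^{O(1)}$.*

**Proof.** Let $Y^*$ be an optimal solution, and put $\mathrm{opt}=\mathrm{opt}_m(P)$ and $\lambda^*=20\cdot2^{(j+1)r}\mathrm{opt}$. We first analyze round $i$, conditioned on the earlier rounds.

**Bound on $\lambda_i$.** After Step 2(a), the outliers of $Y^*$ have $\pi_i$-mass at most $1/20$. The inliers with $g(\mathrm{dist}(p,Y^*))>20\,\mathrm{opt}\cdot\pi_i(p)$ also have mass at most $1/20$. By Hoeffding's inequality, at least $0.85\sigma$ draws avoid both sets, except with probability $e^{-\sigma/200}$.

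By Corollary 12, these draws are $\lambda^*$-covered by $k$ flats of $\mathcal C(S)$. At this threshold, $2k$ greedy steps cover at least $(1-e^{-2})\cdot0.85\sigma>0.7\sigma$ draws. The largest tested value that does not exceed $\lambda^*$ defines the same covering instance. Thus $\lambda_i\le\lambda^*$.

**Bound on the covered mass.** The pair $(Y_i,\lambda_i)$ is determined by a tuple of $z=(2k+1)(j+1)+1$ draws. Fix a tuple of indices, and suppose that the pair it determines covers mass less than $1/2$. The other draws are independent of this pair, and $z\le0.1\sigma$. By Hoeffding's inequality, it covers $0.7\sigma$ draws with probability at most $e^{-\sigma/50}$. Hence $Y_i$ covers mass at least $1/2$, except with probability $\sigma^ze^{-\sigma/50}$.

For large $c_j$, the two failure probabilities sum to at most $1/(20T)$. Assume from now on that no round fails.

**Cost of the final set $Q$.** Each round multiplies $w(Q)$ by at most $3/4$. If a point of the final $Q$ was covered in $b$ rounds, then $2^{-b}\le n(3/4)^T$, which implies $b\ge T/3$.

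Let $\rho_p$ be the $(T/6)$-th smallest value of $\mathrm{dist}(p,Y_i)$ over the rounds that cover $p$. At least $T/6$ of these rounds have distance at least $\rho_p$. Therefore
$$\sum_{p\in Q}g(\rho_p)\le\frac6T\sum_{i=1}^T\sum_{p\in Q}\lambda^*\pi_i(p)\le6\lambda^*.$$
At least $T/6$ of the $2kT$ listed flats are within $\rho_p$ of $p$. By Lemma 13 with $\kappa=12k$, with probability at least $19/20$ the set $Y$ serves all of $Q$ at cost $O(\mathrm{opt})$.

**Cost of $R$.** Since $R\subseteq P$, we have $\mathrm{opt}_m(R)\le\mathrm{opt}$. By Lemma 14, with probability at least $9/10$ all but at most $m$ points of $R$ are served at cost $O(\mathrm{opt})$. The total failure probability is at most $\frac1{20}+\frac1{20}+\frac1{10}=\frac15$.

**Running time.** If $m=0$ then $R$ is empty. Otherwise, each move to $R$ multiplies $w(Q)$ by at most $1-1/(20m)$. Initially $w(Q)=n$, and $w(Q)\ge2^{-T}$ as long as $Q\ne\emptyset$. Hence $|R|=O(m\log n)$, which bounds the time of Step 4. The weights take at most $T+1$ values and can be kept in buckets. Each round thus takes time $O(ndk)+d\sigma^{O(1)}$. □

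## 7. Conclusion

Vertex cover in any $s$-uniform hypergraph on $N$ vertices embeds, by a randomized reduction of size $N^{O(s)}$, into covering planar points by lines. Consequently, the constant-factor guarantee that k-means++ obtains with $O(k)$ centers has no polynomial-time analogue for lines, unless NP ⊆ BPP. For fixed $j\ge1$ and a fixed loss, $O(k\log k)$ flats suffice, even with outliers. Under the randomized ETH, $\Omega(k\log k/(\log\log k)^3)$ flats are necessary.

It remains open to close the $(\log\log k)^3$ gap, to derandomize the embedding, and to prove almost logarithmic hardness assuming only P ≠ NP. Our bounds for Algorithm 2 are exponential in $j$, and we do not know how far this dependence can be reduced.
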